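# A Calculus Proof of the Data Processing Inequality for Nonsymmetric Dependence Measures

Claude

*Autonomous unpublished manuscript*

Li (2015) showed that convex functionals of a partial derivative of the copula satisfy the Data Processing Inequality (DPI) on the $*$ product, and deduced that they obey a nonsymmetric version of Rényi's axioms. We prove the DPI directly from the definition of the product, by applying the ordinary Jensen inequality to a difference quotient. The proof treats singular and absolutely continuous copulas alike, and uses no approximation of copulas, conditional expectation or rearrangement. The case of equality and the axioms follow in a few more lines, for both the distance-like and the entropy-like measures.

## 1. Introduction

A number that describes how well one random variable predicts another should not increase when the predictor is passed through a noisy channel. This requirement is known as the Data Processing Inequality. For continuous variables the dependence is encoded in a copula, and the composition of channels corresponds to the $*$ product of copulas. The main result of Li (2015) is that the measures

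$$\tau(C)=\int_0^1\!\!\int_0^1\phi\big(\partial_1C(u,v)-v\big)\,du\,dv,\qquad \phi\text{ convex}, \tag{1}$$

satisfy $\tau(A*B)\le\tau(B)$ for all copulas $A,B$. This is the key to showing that they are measures of directed dependence.

The inequality holds because $\partial_1(A*B)$ is an average of values of $\partial_1B$. The obstacle is that the averaging weight should be the density of $A$, which need not exist. We avoid the obstacle by using convexity before differentiating. A difference quotient of $\partial_2A(u,t)$ in $u$ is a probability density in $t$ for every copula $A$. After Jensen's inequality has been applied, only two Lipschitz functions of one variable remain to be differentiated.

Section 2 recalls the axioms and the earlier proofs. Section 3 collects the facts about copulas that we use. Section 4 proves the DPI and its consequences, Section 5 illustrates the proof on a singular copula, and Section 6 concludes. The entropy-like measures are treated in the appendix.

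## 2. Axioms and earlier proofs

Adapting Rényi (1959), Li (2015) asks the following of a measure $R(X,Y)$ of the dependence of $Y$ on $X$.

a) It is defined for every pair of continuously distributed variables.

b) It is not required to be symmetric.

c) Its values lie in $[0,1]$.

d) It vanishes exactly when $X$ and $Y$ are independent.

e) It equals $1$ exactly when $Y$ is almost surely a Borel function of $X$.

f) It is unchanged when a Borel bijection of $\mathbb R$ is applied to $X$.

Conditions a)–e) are due to Trutschnig (2011) for $\phi(x)=3|x|$, and to Dette, Siburg and Stoimenov (2013) for $\phi(x)=6x^2$. For the DPI with general convex $\phi$, we know of three arguments.

Li applies Jensen's inequality with the density of $A$ and appeals to the denseness of absolutely continuous copulas. However, $\tau$ is not continuous under uniform convergence, since independence is a limit of complete dependences (Kimeldorf and Sampson, 1978). The reduction therefore needs a further step, such as lower semicontinuity, and it does not carry the case of equality over to singular $A$.

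Strothmann, Dette and Siburg (2024, Proposition 2.13) obtain the DPI from a majorization relation between the derivatives of $A*B$ and $B$. This route uses the theory of decreasing rearrangements.

The shortest of the three combines the tower property with the conditional Jensen inequality. See Ansari, Langthaler, Fuchs and Trutschnig (2023, Lemma 3.1), and Ansari and Fuchs (2025, Corollary 2.2), who also allow vector predictors and atoms. To reach $\tau(A*B)\le\tau(B)$ in this way, one does four things:

1. Construct a Markov chain whose two steps have copulas $A$ and $B$.
2. Identify the copula of its endpoints with $A*B$.
3. Identify the partial derivatives with conditional probabilities.
4. Apply the conditional Jensen inequality.

The proof of Proposition 4.1 below needs none of these steps. It uses only Jensen's inequality for a probability density and the fundamental theorem of calculus for Lipschitz functions. This is the simplification we claim; the statements themselves are essentially known. The restatement for Markov chains does need the second step, which is included as Proposition 3.3.

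The ingredients have precedents. The use of Jensen's inequality is Li's, and estimating a convex function of difference quotients goes back at least to Riesz (1910). Inequality (8) below can be read as Jensen's inequality for the Markov operator of $A$, in the representation of Ryff (1963) and Olsen, Darsow and Nguyen (1996), but we use no results about that operator.

## 3. Preliminaries on copulas

Write $I=[0,1]$. A general reference is Nelsen (2006).

**DEFINITION 3.1.** A copula is a function $C:I^2\to I$ such that $C(u,0)=C(0,u)=0$ and $C(u,1)=C(1,u)=u$ for all $u$, and such that $t\mapsto C(u',t)-C(u,t)$ is nondecreasing whenever $u\le u'$.

A copula is nondecreasing and 1-Lipschitz in each variable. Hence each horizontal or vertical section is the integral of its derivative, which lies in $I$. We fix Borel versions of $\partial_1C$ and $\partial_2C$ by taking upper right derivatives, with the value $0$ at the right endpoint. The copulas $\Pi(u,v)=uv$, $M(u,v)=\min(u,v)$ and $W(u,v)=\max(u+v-1,0)$ describe independence, increasing dependence and decreasing dependence.

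**DEFINITION 3.2** (Darsow, Nguyen and Olsen, 1992). The $*$ product of two copulas is the copula

$$(A*B)(u,v)=\int_0^1\partial_2A(u,t)\,\partial_1B(t,v)\,dt. \tag{2}$$

Nothing more is needed for the DPI. The rest of this section translates between copulas and random variables.

The variables $X,Y,Z$ always have continuous distribution functions. Then $U=F_X(X)$ and $V=F_Y(Y)$ are uniform, their joint distribution function is the copula $C=C_{XY}$, and $Y=F_Y^{-1}(V)$ almost surely, where $F_Y^{-1}$ is the quantile function. For bounded Borel $g$,

$$E\big[g(U)\mathbf 1_{\{V\le v\}}\big]=\int_0^1g(u)\,\partial_1C(u,v)\,du,\qquad E\big[g(V)\mathbf 1_{\{U\le u\}}\big]=\int_0^1g(t)\,\partial_2C(u,t)\,dt. \tag{3}$$

Indeed, for $g=\mathbf 1_{[0,s]}$ these identities are the fundamental theorem of calculus, and a finite measure on $I$ is determined by its values on the intervals $[0,s]$.

We call $X,Y,Z$ a Markov chain if $X$ and $Z$ are conditionally independent given $Y$. This is automatic when $X$ is almost surely a Borel function of $Y$.

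**PROPOSITION 3.3** (Darsow, Nguyen and Olsen, 1992). For a Markov chain $X,Y,Z$ we have $C_{XZ}=C_{XY}*C_{YZ}$.

PROOF: Conditioning on $Y$ is the same as conditioning on $V$. By (3), the events $\{U\le u\}$ and $\{F_Z(Z)\le v\}$ have conditional probabilities $\partial_2C_{XY}(u,V)$ and $\partial_1C_{YZ}(V,v)$. Multiply them and take the expectation. □

## 4. The Data Processing Inequality and its consequences

We let the integrand depend on $v$ in an arbitrary way. Let $\varphi_v(x)$ be a real Borel function of $(x,v)\in I\times(0,1)$ that is convex and continuous in $x$, and put

$$\tau_v(C)=\int_0^1\varphi_v\big(\partial_1C(u,v)\big)\,du,\qquad \tau(C)=\int_0^1\tau_v(C)\,dv. \tag{4}$$

The measures (1), with $\phi$ convex on $[-1,1]$, are the case $\varphi_v(x)=\phi(x-v)$. Continuity is then automatic, because $[-v,1-v]\subset(-1,1)$.

Subtracting a constant from $\varphi_v$ shifts $\tau_v$ by that constant, so we assume $\varphi_v(v)=0$. Since $\partial_1C(\cdot,v)$ has mean $v$, Jensen's inequality gives $\tau_v(C)\ge0$. Thus $\tau(C)$ is well defined in $[0,\infty]$.

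**PROPOSITION 4.1.** For all copulas $A,B$ and all $v\in(0,1)$, we have $\tau_v(A*B)\le\tau_v(B)$. Consequently

$$\tau(A*B)\le\tau(B). \tag{5}$$

PROOF: Fix $v$, write $b(t)=\partial_1B(t,v)$, and set

$$F(u)=\int_0^1\partial_2A(u,t)\,b(t)\,dt=(A*B)(u,v),\qquad G(u)=\int_0^1\partial_2A(u,t)\,\varphi_v(b(t))\,dt. \tag{6}$$

For $0\le u<u+h\le1$, the function $t\mapsto[A(u+h,t)-A(u,t)]/h$ rises monotonically from $0$ to $1$. Its derivative $w$ is therefore a probability density on $I$, and Jensen's inequality gives

$$\varphi_v\Big(\frac{F(u+h)-F(u)}h\Big)=\varphi_v\Big(\int_0^1 b\,w\,dt\Big)\le\int_0^1\varphi_v(b)\,w\,dt=\frac{G(u+h)-G(u)}h. \tag{7}$$

Both quotients are averages of bounded functions, so $F$ and $G$ are Lipschitz. Letting $h\downarrow0$ gives

$$\varphi_v(F'(u))\le G'(u)\quad\text{for almost every }u. \tag{8}$$

Integrating, and using $A(1,t)=t$ and $A(0,t)=0$, we get $\tau_v(A*B)\le G(1)-G(0)=\tau_v(B)$. □

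Together with Proposition 3.3, this gives the form stated in Li's Proposition 4.2:

$$\tau(C_{XZ})\le\tau(C_{YZ})\quad\text{for every Markov chain }X,Y,Z. \tag{9}$$

The inequality also holds for a convex $\varphi_v$ that jumps at $0$ or $1$. Apply it to the piecewise linear interpolants on the grids $\{j/n\}$, which converge boundedly at every point of $I$.

The case of equality is not needed for the axioms, but it comes from the same argument and the usual midpoint trick for strictly convex functions.

**PROPOSITION 4.2.** Suppose that every $\varphi_v$ is strictly convex and that $\tau(B)<\infty$. Let $(U,T)$ have joint distribution function $A$. Then equality holds in (5) if and only if, for almost every $v$,

$$\partial_1B(T,v)=\partial_1(A*B)(U,v)\quad\text{almost surely}. \tag{10}$$

PROOF: The condition is sufficient because $U$ and $T$ are uniform.

Conversely, equality in (5) forces $\tau_v(A*B)=\tau_v(B)$ for almost every $v$. Fix such a $v$, and put $\xi=F'(U)$, $\eta=b(T)$ and $m=(\xi+\eta)/2$. We have $E[\xi\mathbf 1_{\{U\le u\}}]=F(u)$, and (3) gives the same for $\eta$. Hence it also holds for $m$.

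Jensen's inequality on the event $\{u<U\le u+h\}$ now bounds the left side of (7) by the difference quotient of the Lipschitz function $u\mapsto E[\varphi_v(m)\mathbf 1_{\{U\le u\}}]$. Letting $h\downarrow0$ and integrating as before, we obtain the first inequality in

$$E\varphi_v(\xi)\le E\varphi_v(m)\le\tfrac12E\varphi_v(\xi)+\tfrac12E\varphi_v(\eta)=E\varphi_v(\xi).$$

The second inequality must therefore be an equality, and strict convexity gives $\xi=\eta$ almost surely. □

Condition (10) says that $\partial_1B(T,v)$ is determined by $U$. This is Li's criterion, in a form that makes sense when $A$ has no density. The next two propositions are derived as in Li (2015).

**PROPOSITION 4.3.** If $f$ is a Borel bijection of $\mathbb R$, then $\tau(C_{f(X)Y})=\tau(C_{XY})$.

PROOF: The variable $f(X)$ has no atoms, and the inverse of a Borel bijection of $\mathbb R$ is Borel (Kechris, 1995, Theorem 15.1). So both $f(X),X,Y$ and $X,f(X),Y$ are Markov chains. Apply (9) to each. □

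**PROPOSITION 4.4.** If $g$ is strictly increasing, then $\tau(C_{Xg(Y)})=\tau(C_{XY})$. The same holds for strictly decreasing $g$ if $\varphi_{1-v}(1-x)=\varphi_v(x)$ for all $x,v$, and in particular for (1) with $\phi$ even.

PROOF: An increasing $g$ leaves the copula $C=C_{XY}$ unchanged. A decreasing $g$ replaces $\partial_1C(u,v)$ by $1-\partial_1C(u,1-v)$, and we substitute $1-v$ for $v$ in (4). □

It remains to identify the extreme values. We use the following condition:

(S) For each $v$, the function $\varphi_v$ is not affine on any neighbourhood of $v$.

It holds for all strictly convex integrands, and also for $|x-v|$. For (1) it is the strict convexity at $0$ assumed by Ansari et al. (2023).

**PROPOSITION 4.5.** For $C=C_{XY}$ we have $0=\tau(\Pi)\le\tau(C)\le\tau(M)$, and $\tau(C)=\tau(M)$ whenever $Y$ is almost surely a Borel function of $X$. Suppose in addition that (S) holds and $\tau(M)<\infty$. Then $\tau(C)=0$ only if $X,Y$ are independent, and $\tau(C)=\tau(M)$ only if

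$$Y=F_Y^{-1}\Big(1-\int_0^1\partial_1C(F_X(X),v)\,dv\Big)\quad\text{almost surely}. \tag{11}$$

PROOF: Fix $v$ and write $a(u)=\partial_1C(u,v)$, which has mean $v$. Let $\ell$ be a supporting line of $\varphi_v$ at $v$, and let $L$ be its chord over $I$. Integrating $\ell(a)\le\varphi_v(a)\le L(a)$ gives

$$0=\ell(v)\le\tau_v(C)\le L(v)=\tau_v(M). \tag{12}$$

This proves the bounds. If $Y$ is a Borel function of $X$, then $Y,X,Y$ is a Markov chain, and (9) gives $\tau(M)\le\tau(C)$.

Suppose $\tau(C)=0$. For almost every $v$, the function $a$ then takes its values almost everywhere in the interval $\{\varphi_v=\ell\}$. By (S), $v$ is an endpoint of this interval. Thus $a-v$ has one sign and mean zero, so $a=v$ almost everywhere. Integration and continuity give $C=\Pi$.

Suppose $\tau(C)=\tau(M)$. Since $\varphi_v$ is convex and not affine, $\varphi_v<L$ on $(0,1)$. For almost every $v$, therefore, $a\in\{0,1\}$ almost everywhere, and (3) gives

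$$E\big(\mathbf 1_{\{V\le v\}}-a(U)\big)^2=\int_0^1a(1-a)\,du=0.$$

By Fubini's theorem we may integrate the identity $\mathbf 1_{\{V\le v\}}=\partial_1C(U,v)$ over $v$. This yields $1-V=\int_0^1\partial_1C(U,v)\,dv$ almost surely, which gives (11). □

A copula $C_{XY}$ has a left inverse for the $*$ product exactly when $Y$ is almost surely a Borel function of $X$ (Darsow, Nguyen and Olsen, 1992). So this contains Li's Proposition 4.5.

**PROPOSITION 4.6.** If (S) holds and $\tau(M)<\infty$, then $R(X,Y)=\tau(C_{XY})/\tau(M)$ satisfies conditions a)–f).

PROOF: By (S), $L(v)>0$ in (12), so $\tau(M)>0$. This gives a), and b) imposes no restriction. Proposition 4.5 gives c), d) and e), and Proposition 4.3 gives f). □

For the measures (1), $\tau(M)$ is always finite, and (S) is also necessary. Indeed, if $\phi$ is affine on $[-\varepsilon,\varepsilon]$, then $\tau$ vanishes at $(1-\varepsilon)\Pi+\varepsilon M\ne\Pi$.

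## 5. Example

Let $A=\theta M+(1-\theta)W$ with $0<\theta<1$. This copula is supported on the two diagonals of the square, so $\partial_1\partial_2A=0$ almost everywhere and cannot serve as an averaging weight. The density in (7) is nevertheless well defined:

$$w=\frac\theta h\,\mathbf 1_{(u,\,u+h)}+\frac{1-\theta}h\,\mathbf 1_{(1-u-h,\,1-u)}.$$

Inequality (8) becomes

$$\varphi_v\big(\theta\,b(u)+(1-\theta)\,b(1-u)\big)\le\theta\,\varphi_v(b(u))+(1-\theta)\,\varphi_v(b(1-u)),$$

which is the definition of convexity. For $\varphi_v(x)=6(x-v)^2$ the loss is

$$\tau(B)-\tau(A*B)=6\theta(1-\theta)\int_0^1\!\!\int_0^1\big(\partial_1B(u,v)-\partial_1B(1-u,v)\big)^2du\,dv.$$

It vanishes exactly when $\partial_1B$ is almost everywhere symmetric about $u=1/2$, in agreement with Proposition 4.2. Taking $B=M$ gives $\tau(A)=1-3\theta(1-\theta)$.

## 6. Conclusion

The DPI for Li's measures is Jensen's inequality for a difference quotient, followed by the fundamental theorem of calculus. Taking the steps in this order removes any need to distinguish singular copulas from absolutely continuous ones. Repeating the argument at a midpoint gives the case of equality, and a supporting line and a chord identify independence and complete dependence.

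## Appendix. Entropy-like measures

Let $k>-2$ and $0<\alpha<k+3$. Li's measures of Tsallis and Shannon type, his (A7) and (A11), are obtained from (4) by taking

$$\varphi_v(x)=(k+2)\,v^{k+1}\,\frac{(x/v)^\alpha-1}{\alpha-1}\quad(\alpha\ne1),\qquad \varphi_v(x)=(k+2)\,v^k\,x\log\frac xv\quad(\alpha=1),$$

with $0\log0=0$. These functions are continuous and strictly convex on $I$, and they vanish at $x=v$. Integrating $\tau_v(M)=v\varphi_v(1)+(1-v)\varphi_v(0)$ gives $\tau(M)=1/(k+3-\alpha)$ in both cases. Hence these measures satisfy the DPI, with equality as in Proposition 4.2, and $(k+3-\alpha)\tau$ satisfies a)–f).

The measure of Rényi type, Li's (A6), equals $(\alpha-1)^{-1}\log\big(1+(\alpha-1)\tau\big)$. This is a finite, strictly increasing function of $\tau\in[0,\tau(M)]$ that vanishes at $0$. It therefore inherits the DPI and, after division by its value at $M$, conditions a)–f).
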